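# Calibrating max-T on a window of p-values: conditionalization in large normal testing problems with arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionalization discards the $p$-values above a threshold $\lambda$, pays a factor $\lambda$, and corrects for the remaining hypotheses only. Its published guarantees under dependence concern the Bonferroni method and special dependence structures. We treat the max-T method for one-sided tests based on jointly normal statistics with a known, arbitrary correlation matrix. We show that the critical value may be computed, at level $\alpha|B|$, from only those hypotheses whose $p$-values fall in an interval $B$. The interval may be chosen after seeing the data, among all intervals of at least a fixed length. The family-wise error rate is at most $\alpha+o(1)$ whenever the smallest $p$-value of a true hypothesis tends to zero in probability. A capped version makes every rejection that step-down max-T makes, and has an error bound that does not involve the number of hypotheses, the means or the correlations. For nonnegative correlations the same conclusions hold when the $p$-values are divided by $|B|$ and the level stays at $\alpha$. Control at level $\alpha$ is asymptotic; exact control fails in general.

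## 1. Introduction

A multiplicity correction is needed only for true hypotheses that have a real chance of being rejected. Two other kinds are usually counted as well: false hypotheses, and true hypotheses that lie deep inside the null region and so have inflated $p$-values. Both kinds can be partly recognized from the data.

Ellis, Pecanka and Goeman (2020) and Zhao, Small and Su (2019) dealt with inflated $p$-values by *conditionalization*. One keeps the $p$-values below a fixed $\lambda$, divides them by $\lambda$, and applies a standard procedure. False hypotheses are dealt with by plug-in methods, which count only the $p$-values above a threshold (Storey, 2002; Finner and Gontscharuk, 2009). Combining the two ideas means counting the $p$-values in a window; see also Tian and Ramdas (2019). Among the procedures that decide on individual hypotheses, this combination performed best in the simulations of Ellis et al.

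The general theory of these methods assumes independence. Under dependence, Ellis et al. give sufficient conditions for the conditionalized Bonferroni procedure (CBP) to control the family-wise error rate (FWER). Their result for large problems requires the retained fraction to converge to a constant, which fails in the presence of a common factor. Zhao et al. prove asymptotic validity of the CBP for equicorrelated normal statistics with zero means. Ellis et al. also ask how $\lambda$ should be chosen.

Under strong correlation, however, the Bonferroni method is itself wasteful. The method one would like to conditionalize is max-T (Westfall and Young, 1993; Romano and Wolf, 2005). Discarding for max-T is studied in econometrics as moment selection. There the threshold $\lambda$ tends to one (Hansen, 2005; Andrews and Soares, 2010), or comes from a simultaneous confidence region (Romano, Shaikh and Wolf, 2014; Chernozhukov, Chetverikov and Kato, 2019), or is accompanied by a numerical size correction for a small number of inequalities (Andrews and Barwick, 2012).

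In this paper we consider rules that discard a fixed proportion, possibly most, of the hypotheses on the null boundary. The retained set can reveal a great deal about the largest statistic, so conditioning on it does not give a proof. We show that for normal statistics in large problems the price of discarding is nevertheless just the length of the window, whatever the correlations. This holds for all windows of a given minimum length simultaneously, so the best one may be chosen from the data.

Section 2 defines the procedures, and Sections 3 and 4 state the results. Section 5 shows by counterexamples which ingredients are needed. Sections 6 and 7 illustrate the gain and the scope. The proofs are in the Appendix.

## 2. Definition of window procedures

Let $Z\sim N(\mu,\Sigma)$ in $\mathbb R^m$, where $\Sigma=(\rho_{ij})$ is a known, possibly singular, correlation matrix. We test $H_i:\mu_i\le0$ with $p_i=\bar\Phi(Z_i)$, where $\bar\Phi=1-\Phi$. Let $\mathcal T$ be the set of true hypotheses, assumed nonempty, and put $M=\max_{i\in\mathcal T}Z_i$.

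Let $Y\sim N(0,\Sigma)$ be independent of the data. For a fixed index set $S$ define
$$Q_S(t)=P\big(\bar\Phi(Y_j)\le t\text{ for some }j\in S\big),\qquad Q_\emptyset=0 .$$
Thus $Q_S(p_i)$ is the max-T adjustment of $p_i$ for the family $S$. It increases in both $S$ and $t$.

A *window* is an interval $B\subseteq[0,1]$. Its length is $|B|$, and $S_B=\{j:p_j\in B\}$.

**Definition 1 (window procedure).** Fix $\alpha\in(0,1)$ and $w\in(0,1]$. The window procedure rejects $H_i$ if
$$Q_{S_B}(p_i)\le\alpha|B|\quad\text{for some window }B\text{ with }|B|\ge w. \tag{1}$$
Rejected hypotheses are then removed from all the sets $S_B$, and the rule is repeated until nothing more is rejected. The procedure *with cap $z$* allows windows other than $[0,1]$ only for hypotheses with $Z_i\ge z$.

The hypothesis being tested need not belong to $S_B$. The window $[0,1]$ gives step-down max-T, so the window procedure, capped or not, makes every rejection that step-down max-T makes. The window $[0,\lambda]$ discards inflated $p$-values, the window $(\lambda,1]$ discards the small $p$-values of false hypotheses, and an interior window does both. Any rule for picking a single window of length at least $w$ from the data rejects a subset of what (1) rejects.

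## 3. FWER control under arbitrary correlation

Throughout, $C$ denotes an absolute constant, not always the same one, and
$$\Delta(z,w)=\frac{(\log z)^2}{w^2\sqrt z}.$$

**Theorem 1.** Let $z\ge3$. For all $m,\mu,\Sigma,\alpha$ and $w$, the window procedure with cap $z$ satisfies
$$\mathrm{FWER}\le\alpha+C\Delta(z,w).$$
Without a cap, $\mathrm{FWER}\le\alpha+C\Delta(z,w)+P(M<z)$.

**Corollary 1.** Consider any sequence of normal testing problems in which $\min_{i\in\mathcal T}p_i\to0$ in probability. For fixed $w$, the uncapped window procedure has $\limsup\mathrm{FWER}\le\alpha$.

The condition in Corollary 1 says only that uncorrected testing at any fixed level would make an error with probability tending to one. It allows common factors, long-range dependence and negative correlations. If it is in doubt, a cap that grows arbitrarily slowly gives the same conclusion without it.

### 3.1 The hypotheses in a window represent the whole family

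Theorem 1 follows from a property of normal vectors.

**Theorem 2.** Let all $\mu_i\le0$, let $\Sigma$ be arbitrary, and fix $y\ge z\ge3$. With probability at least $1-10/z^2$,
$$\frac{Q_{S_B}(\bar\Phi(y))}{|B|}\ \ge\ P(M\ge y)-C\Delta(z,w)\qquad\text{for all windows with }|B|\ge w .$$

The right side involves the true tail of $M$, which depends on the unknown means. The left side can be computed from the data.

The proof has three steps.

1. If the simulated vector $Y$ exceeds a high level by a small margin, then the coordinates where it exceeds that level form a large set, in the sense that the maximum of $Z$ over them is typically large (Lemma 2).
2. On a large set, the values of $Z$ are unlikely to miss any given interval (Lemma 1). So discarding a hypothesis can be replaced by raising its threshold slightly.
3. The probability of exceeding such slightly raised thresholds hardly depends on the data (Lemma 3). It can therefore be replaced by its expectation, which is easy to bound.

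The first step is related to the multiple-peaks phenomenon for Gaussian fields (Chatterjee, 2014; Ding, Eldan and Zhai, 2015), although no result of those works is used.

### 3.2 Bonferroni procedures

Since $Q_S(t)\le|S|\,t$, Theorem 1 also covers procedures that do not use $\Sigma$.

**Corollary 2.** Fix a window $B$ of positive length, and reject $H_i$ if $p_i\le\alpha|B|/\max(|S_B|,1)$. Along any sequence of normal testing problems in which $|S_B|\to\infty$ in probability, $\limsup\mathrm{FWER}\le\alpha$.

With $B=[0,\lambda]$ this is the CBP, and the retained fraction need not converge. With $B=(\nu\lambda,\lambda]$ it covers the conditionalized plug-in procedure with tuning constant $\nu$, whose threshold is $\alpha|B|/(|S_B|+1)$.

## 4. FWER control under nonnegative correlation: rescaled p-values

Rule (1) multiplies the level by $|B|$. Conditionalization as defined by Ellis et al. divides the $p$-values instead. The two coincide for Bonferroni, but not for max-T.

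The *rescaled window procedure* is defined as in Definition 1, with (1) replaced by
$$Q_{S_B}\big(p_i/|B|\big)\le\alpha\quad\text{for some window }B\text{ with }|B|\ge w. \tag{2}$$
By Lemma 5, (1) implies (2). For the single window $[0,\lambda]$, rule (2) is the conditionalization of max-T in the sense of Ellis et al.

**Theorem 3.** If $\rho_{ij}\ge0$ for all $i,j\in\mathcal T$, then both bounds of Theorem 1, and hence Corollary 1, hold for the rescaled window procedure.

The sign condition is used only to apply the multivariate noise stability theorem of Neeman (2014).

## 5. Counterexamples

### 5.1 Small problems

The term $P(M<z)$ cannot be omitted for the uncapped procedure. If all $p$-values are identical and $w\le1/2$, then some admissible window is empty and every hypothesis is rejected.

The single window $[0,\lambda]$ can fail too. In the example of Ellis et al., with two uniform $p$-values and $p_2=1-p_1$, rule (1) with this window has FWER $2\lambda\alpha>\alpha$ when $1/2<\lambda<1/(1+\alpha)$.

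### 5.2 Non-normal dependence

Uniform margins, a known joint null distribution and a high cap are not sufficient. Fix $\lambda\in(0,1)$, let $m>1/\lambda$, and put $\pi=(1-\lambda)m/(m-1)$. Generate the $p$-values as follows.

- With probability $\pi$, draw one randomly chosen $p$-value uniformly from $(0,\pi/m)$ and all others uniformly from $(\lambda,1)$.
- Otherwise, draw all $p$-values uniformly from $(\pi/m,\lambda)$.

Each margin is uniform, because $1-\pi=\lambda-\pi/m$. In the first case $S_{[0,\lambda]}$ consists of one hypothesis. For large $m$ this hypothesis is rejected, whatever the fixed cap. The FWER is then at least $1-\lambda$, however small $\alpha$ is.

### 5.3 The factor $|B|$

Take independent statistics with $\mu=0$, fix a window $B$ of positive length, and let $m\to\infty$. Then $|S_B|/m\to|B|$ and $Q_S(t)=1-(1-t)^{|S|}$.

Suppose that $|B|$ is replaced by $c|B|$ with $c>1$. The FWER of (2) then tends to $1-(1-\alpha)^c>\alpha$. The FWER of (1) tends to $1-(1-c\alpha|B|)^{1/|B|}$, which exceeds $\alpha$ for small $\alpha$. So neither rule can be relaxed by a constant factor.

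## 6. Power investigation

Suppose that the $p$-values are independent draws from a mixture distribution $P_0$. For a fixed window, $|S_B|/m\to P_0(B)$. The threshold in the first step of (2) is then asymptotically
$$\frac{|B|}{P_0(B)}\cdot\frac{-\log(1-\alpha)}{m}.$$
The second factor is the max-T threshold, so the first factor is the gain. At $\alpha=0.05$ the threshold of (1) is asymptotically less than 3% smaller.

As an illustration, let 10% of the means equal $0$, 80% equal $-2$, and 10% equal $2$.

| Hypotheses used for calibration | Limiting gain |
|---|---|
| all (max-T) | 1 |
| $p_j\le\lambda_m$ with $\lambda_m\to1$ (moment selection) | 1 |
| $p_j\le0.5$ (conditionalization) | 3.0 |
| $0.2<p_j\le0.3$ | 5.5 |

With $w\le0.1$ the procedure does at least as well as the last row, without knowing $P_0$.

## 7. Examples

In all three examples the estimates are normal with known covariance matrix.

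**Example 1 (an estimated benchmark).** When organizations are compared with a common estimated benchmark, the statistics share a factor and the retained fraction can remain random in the limit. The correlations are nonnegative, so Theorem 3 applies. It gives a conditionalized Dunnett test with a data-driven threshold.

**Example 2 (ordered means).** The statistics for the pairwise hypotheses $\theta_i\le\theta_j$, $i<j$, have correlations of both signs and a singular correlation matrix. Theorem 1 applies.

**Example 3 (bounded intervals).** A hypothesis $l_i\le\theta_i\le u_i$ is rejected when one of its two one-sided parts is rejected. The two statistics have correlation $-1$. Theorem 1 applies to the $2m$ one-sided hypotheses.

## 8. Discussion

In large normal testing problems, the hypotheses whose $p$-values lie in a window suffice to calibrate max-T, and the window may be selected from the data. Inflated $p$-values, false hypotheses and correlation can therefore be exploited together.

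The assumption that $\Sigma$ is known can be relaxed. Suppose that an estimate $\hat Q$ satisfies $\sup_{S,t}|\hat Q_S(t)-Q_S(t)|\le d$ with probability at least $1-d'$. Applying the theorems at level $\alpha+d/w$ shows that using $\hat Q$ adds at most $d/w+d'$ to the bounds.

The results have limitations. The constant $C$ from the proof is large and $\Delta$ decreases slowly, so the bounds establish uniform asymptotic control but do not certify the level at realistic problem sizes. They do not settle the finite-$m$ conjecture of Ellis et al. for the CBP. We also do not know whether the sign condition in Theorem 3 can be removed.

## Appendix. Proofs

Unless stated otherwise, all hypotheses are true. Put $a_i=-\mu_i\ge0$. Choose unit vectors $v_i$ with $\langle v_i,v_j\rangle=\rho_{ij}$, and independent standard normal vectors $g,g'$. We may take
$$X_i=\langle v_i,g\rangle,\qquad Z_i=X_i-a_i,\qquad Y_i=\langle v_i,g'\rangle .$$
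The law of $g$ is denoted by $\gamma$, and $q(y)=P(M\ge y)$. Ties between maximizers are broken by the smallest index.

We use four standard facts. For the first two see Ledoux (2001).

- **(F1) Isoperimetry.** The open $r$-neighbourhood of a Borel set $K$ has $\gamma$-measure at least $\Phi(\Phi^{-1}(\gamma(K))+r)$.
- **(F2) Concentration.** An $L$-Lipschitz function of a standard normal vector exceeds its mean by $r$ or more with probability at most $e^{-r^2/(2L^2)}$. The same holds for the lower tail.
- **(F3) Sudakov–Fernique inequality** (Vitale, 2000). If two normal vectors $U,V$ have the same mean vector and $\operatorname{var}(U_i-U_j)\le\operatorname{var}(V_i-V_j)$ for all $i,j$, then $E\max_iU_i\le E\max_iV_i$.
- **(F4)** For real $u$ and $\varepsilon\ge0$, $\bar\Phi(u+\varepsilon)\le e^{-\varepsilon u}\bar\Phi(u)$. This follows by integrating $\varphi(x+\varepsilon)\le e^{-\varepsilon u}\varphi(x)$ over $x\ge u$.

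### A.1 Large sets leave no gaps

**Lemma 1.** Let $A$ be a fixed index set with $P(\max_{i\in A}Z_i\ge s)\ge1/2$. For every real $x$ and every $\varepsilon>0$,
$$P\big(|Z_i-x|>\varepsilon\text{ for all }i\in A\big)\le e^{-\varepsilon(s-|x|-1)} .$$

*Proof.* We may assume $s>|x|+1$. For $\sigma\in\{-1,1\}^A$ let
$$K_\sigma(\varepsilon)=\{g:\sigma_i(Z_i-x)>\varepsilon\text{ for all }i\in A\}.$$
The event in the lemma is the union of these sets. The sets $K_\sigma(0)$ are disjoint, and $K_\sigma(0)$ contains the $\varepsilon$-neighbourhood of $K_\sigma(\varepsilon)$.

We first show that every $K_\sigma(0)$ is small. Split $A$ into $A_+$ and $A_-$ according to $\sigma$. On at least one part, the maximum of $Z$ is at least $s$ with probability at least $1/4$.

- If this part is $A_-$, put $N=\max_{A_-}(X_i-a_i)$.
- Otherwise put $N=\max_{A_+}(-X_i-a_i)$, which has the same law as $\max_{A_+}Z_i$.

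In both cases $N$ is 1-Lipschitz in $g$ and $P(N<s)\le3/4$. In both cases $N\le|x|$ on $K_\sigma(0)$. In the second case this holds because $-X_i-a_i<-x-2a_i\le|x|$ for $i\in A_+$.

The open $(s-|x|)$-neighbourhood of $K_\sigma(0)$ therefore has measure at most $3/4<\Phi(1)$. By (F1), $\gamma(K_\sigma(0))=\bar\Phi(u_\sigma)$ for some $u_\sigma\in[s-|x|-1,\infty]$.

A second use of (F1), followed by (F4), gives
$$\gamma(K_\sigma(\varepsilon))\le\bar\Phi(u_\sigma+\varepsilon)\le e^{-\varepsilon(s-|x|-1)}\gamma(K_\sigma(0)).$$
Summing over $\sigma$ proves the lemma. ∎

### A.2 A small margin makes the exceedance set large

Given $s$, split the indices into the near set $\mathcal N=\{i:a_i\le100s\}$ and the deep set $\mathcal D=\{i:a_i>100s\}$. Define the event
$$\mathcal E=\{Y_i\ge y+h\text{ for some }i\in\mathcal N\}\cup\{Y_i\ge y+a_i\text{ for some }i\in\mathcal D\}. \tag{3}$$

**Lemma 2.** If $s\ge2$, $y\ge210s$ and $h\ge(210s)^2/y$, then
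$$P\big(\mathcal E,\text{ and no }j\text{ has both }Y_j\ge y\text{ and }Z_j\ge s\big)\le4e^{-s^2/2}.$$

*Proof.* We bound the contribution of each event in (3) by $2e^{-s^2/2}$. An empty index set contributes nothing.

*The near set.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). For each $\phi$, the vectors
$$U^\phi=Y\cos\phi+X\sin\phi,\qquad V^\phi=X\cos\phi-Y\sin\phi$$
are independent and $N(0,\Sigma)$. If $J(\phi)$ maximizes $U^\phi_i$ over $\mathcal N$, then $V^\phi_{J(\phi)}$ is standard normal.

Choose $\theta\in(0,\pi/2)$ with $\sin\theta=102s/y\le1/2$. Then
$$\max_{\mathcal N}U_i^\theta-\max_{\mathcal N}Y_i=\int_0^\theta V^\phi_{J(\phi)}\,d\phi .$$
By Jensen's inequality, the exponential of $-s/\theta$ times this integral has expectation at most $e^{s^2/2}$. So the integral is below $-\theta s$ with probability at most $e^{-s^2/2}$. With $J=J(\theta)$, also $P(|V_J^\theta|>s)\le e^{-s^2/2}$.

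Suppose that neither exception occurs and that $\max_{\mathcal N}Y_i\ge y+h$. Since $\theta s\le204s^2/y\le h/2$, we have $U_J^\theta\ge y+h/2$. Using $\cos\theta\ge1-\sin^2\theta\ge3/4$,
$$Y_J=U_J^\theta\cos\theta-V_J^\theta\sin\theta\ \ge\ y+\frac{3h}8-\frac{102\cdot103\,s^2}{y}\ \ge\ y,$$
$$Z_J=U_J^\theta\sin\theta+V_J^\theta\cos\theta-a_J\ \ge\ 102s-s-100s=s .$$

*The deep set.* Put $n=E\max_{\mathcal D}(Y_i-a_i)$. If $n<y-s$, then the second event in (3) has probability at most $e^{-s^2/2}$ by (F2). So assume $n\ge y-s$, which implies $n\ge100s$.

For $i\in\mathcal D$ define
$$W_i=(X_i,Y_i),\qquad R_i=a_i+n,\qquad u_i=\big(\sqrt{a_i/R_i},\sqrt{n/R_i}\big),$$
and put
$$N_1=\max_{\mathcal D}\big(\|W_i\|-a_i\big),\qquad N_2=\max_{\mathcal D}\big(\langle u_i,W_i\rangle-a_i\big).$$
Let $\xi$ be an independent standard normal vector in $\mathbb R^2$, so that $E\|\xi\|\le\sqrt2\le s$. We apply (F3) twice.

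- As in the usual proof of Chevet's inequality, compare $\langle u,W_i\rangle-a_i$ with $Y_i+\langle u,\xi\rangle-a_i$, indexed by $i\in\mathcal D$ and unit vectors $u$. The increment variances of the second process exceed those of the first by $2(1-\rho_{ij})(1-\langle u,u'\rangle)\ge0$. Approximating the circle by finite sets gives $EN_1\le n+s$.
- Compare $Y_i-a_i$ with $\langle u_i,W_i+\xi\rangle-a_i$. The increment variances of the second vector exceed those of the first by $2(1+\rho_{ij})(1-\langle u_i,u_j\rangle)\ge0$. This gives $EN_2\ge n-s$.

Both maxima are 1-Lipschitz in $(g,g')$. By (F2), outside an event of probability $2e^{-s^2/2}$ we have $N_1\le n+2s$ and $N_2\ge n-2s$.

Let $J$ attain $N_2$, and write $a=a_J$ and $R=R_J$. Then $\|W_J\|\le R+2s$ and $\langle u_J,W_J\rangle\ge R-2s$. The component of $W_J$ orthogonal to $u_J$ therefore has length at most $\sqrt{8Rs}$. It follows that
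$$X_J\ge\sqrt{aR}-2s-\sqrt{8ns},\qquad Y_J\ge\sqrt{nR}-2s-\sqrt{8as}.$$
Considering the cases $a\le n$ and $a\ge n$ separately,
$$\sqrt{aR}-a=\frac{an}{\sqrt{aR}+a}\ \ge\ \frac{\sqrt{n\min(a,n)}}{1+\sqrt2}\ \ge\ 4\sqrt{ns}.$$
Hence $Z_J=X_J-a\ge(4-\sqrt8)\sqrt{ns}-2s\ge s$. Exchanging the roles of $a$ and $n$ gives $Y_J\ge n+s\ge y$. ∎

### A.3 Slowly varying thresholds

**Lemma 3.** Let $b_1,\dots,b_m:\mathbb R\to\mathbb R$ be $\tau$-Lipschitz. Then
$$F(g)=P\big(Y_i\ge b_i(X_i)\text{ for some }i\ \big|\ g\big)$$
is a $\tau$-Lipschitz function of $g$.

*Proof.* We have $F(g)=1-\gamma(K_g)$, where
$$K_g=\{\xi:\langle v_i,\xi\rangle<b_i(\langle v_i,g\rangle)\text{ for all }i\}$$
is convex. Replacing $g$ by $g+u$ lowers the $i$th bound by at most $\tau|\langle v_i,u\rangle|$. Hence
$$K_{g+u}\supseteq(K_g+\tau u)\cap(K_g-\tau u).$$
Every line parallel to $u$ meets $K_g$ in an interval. The intersection on the right shortens that interval by at most $\tau\|u\|$ at each end. The conditional normal density on the line is at most $(2\pi)^{-1/2}$, so
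$$\gamma(K_g)-\gamma(K_{g+u})\le2\tau\|u\|/\sqrt{2\pi}\le\tau\|u\|.$$
Exchanging $g$ and $g+u$ completes the proof. ∎

### A.4 One window

For $z\ge3$ and $w\in(0,1]$ put
$$\ell=\log z,\qquad s=\frac{12\ell}{w},\qquad h=\frac{(210s)^2}{z},\qquad\delta=2\ell\sqrt h . \tag{4}$$
Then $\delta/w=5040\,\Delta(z,w)$. In this subsection assume $\delta\le w/8$. This implies $z\ge210s$ and $h\le\delta$. Note also that $\delta\ge z^{-1/2}$.

Let $y\ge z$, and let $B$ be an open window with $|B|\ge w/2$. Let $B^-$ be $B$ shortened by $\delta$ at each end. Let $\psi$ equal $1$ outside $B$, equal $0$ on $B^-$, and be linear on the two pieces in between. Define $F$ as in Lemma 3, with
$$b_i(x)=y+h\,\psi\big(\bar\Phi(x-a_i)\big)\quad(i\in\mathcal N),\qquad b_i(x)=y+a_i\quad(i\in\mathcal D). \tag{5}$$

**Lemma 4.** With probability at least $1-10z^{-3}$, we have $Q_{S_B}(\bar\Phi(y))\ge EF-2\delta$.

*Proof.* Let $\mathcal H$ be the event that $Y_j\ge y$ for some $j\in S_B$. Then $P(\mathcal H\mid g)=Q_{S_B}(\bar\Phi(y))$. We first bound $P(\mathcal E\setminus\mathcal H)$.

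Choose $x$ so that $\bar\Phi(x)$ is the midpoint of $B$. The midpoint lies in $[w/4,1-w/4]$, so $|x|\le\sqrt{2\log(2/w)}\le2/w$. Put $\varepsilon=w/2$. If $|Z_j-x|\le\varepsilon$, then $p_j\in B$, because $\varepsilon/\sqrt{2\pi}<w/4$.

The set $A=\{j:Y_j\ge y\}$ and the event $\mathcal E$ are determined by $Y$. By Lemma 2 and Markov's inequality, the event
$$\mathcal E\cap\Big\{P\big(\max_{j\in A}Z_j\ge s\mid Y\big)<1/2\Big\}$$
has probability at most $8e^{-s^2/2}\le8z^{-4}$. For every other value of $Y$ in $\mathcal E$, Lemma 1 applies to $A$. It bounds the conditional probability that $\mathcal H$ fails by
$$e^{-\varepsilon(s-|x|-1)}\le e^{-6\ell+3/2}\le z^{-4}.$$
Thus $P(\mathcal E\setminus\mathcal H)\le9z^{-4}$.

By (5), if $Y_i\ge b_i(X_i)$ for some $i$, then $\mathcal H$ or $\mathcal E$ occurs. Therefore
$$Q_{S_B}(\bar\Phi(y))\ge F(g)-P(\mathcal E\setminus\mathcal H\mid g).$$
The last term exceeds $\delta$ with probability at most $9z^{-4}/\delta\le9z^{-3}$. The functions $b_i$ are $(h/\delta)$-Lipschitz, so Lemma 3 and (F2) give
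$$P(F<EF-\delta)\le e^{-\delta^4/(2h^2)}=e^{-8\ell^4}\le z^{-3}.$$
The two bounds together prove the lemma. ∎

Let $\mathcal G$ be the family of open windows with endpoints in $\delta\mathbb Z$ and length at least $w-2\delta$. It has at most $\delta^{-2}\le z$ members. Every window $B$ with $|B|\ge w$ contains some $B'\in\mathcal G$ with $|B'|\ge|B|-2\delta$.

### A.5 Arbitrary correlation

*Proof of Theorem 2.* Use the constants (4). If $\delta>w/8$, the assertion is trivial once $C\ge8\cdot5040$. Otherwise fix $B'\in\mathcal G$, and define $F$ by (5) for this window.

Let $I$ maximize $Y_i-a_i$. The event $Y_I\ge y+a_I$ has probability $q(y)$. On this event there are two cases.

- If $I\in\mathcal D$ or $a_I\ge h$, then $Y_I\ge b_I(X_I)$.
- Otherwise $Y_I\ge b_I(X_I)$ whenever $p_I\in(B')^-$. Given $Y$, this has probability at least $|B'|-2\delta-h$, because the total variation distance between $N(-a_I,1)$ and $N(0,1)$ is at most $a_I<h$.

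Hence $EF\ge|B'|\,q(y)-3\delta$.

With probability at least $1-10z^{-2}$, the conclusion of Lemma 4 holds for all $B'\in\mathcal G$. On that event, every window with $|B|\ge w$ satisfies
$$Q_{S_B}(\bar\Phi(y))\ge Q_{S_{B'}}(\bar\Phi(y))\ge|B'|\,q(y)-5\delta\ge|B|\,q(y)-7\delta .$$
Dividing by $|B|\ge w$ completes the proof. ∎

*Proof of Theorem 1.* Let $\mu$ be arbitrary, and consider the first step at which a true hypothesis is rejected. No true hypothesis has been removed before this step. By monotonicity of $Q$, the window used satisfies
$$Q_{S_B\cap\mathcal T}(\bar\Phi(M))\le\alpha|B|. \tag{6}$$
With a cap, moreover, $B=[0,1]$ or $M\ge z$. These conditions involve only true hypotheses, so we may delete the others.

Let $\eta=2C\Delta(z,w)$, with $C$ from Theorem 2. We may assume $\alpha+\eta<1$. Since $q$ is continuous, there is a $y$ with $q(y)=\alpha+\eta$. We bound the probability of an error in three ranges of $M$.

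- The event $M\ge y$ has probability $\alpha+\eta$.
- The event $z\le M<y$ is possible only if $y\ge z$. On it, (6) implies $Q_{S_B}(\bar\Phi(y))/|B|\le q(y)-\eta$. By Theorem 2 this has probability at most $10z^{-2}\le10\Delta(z,w)$.
- On the event $M<\min(y,z)$, the window $[0,1]$ cannot satisfy (6), because $Q_{\mathcal T}(\bar\Phi(M))\ge Q_{\mathcal T}(\bar\Phi(y))\ge q(y)>\alpha$. So the capped procedure makes no error. For the uncapped procedure this event contributes at most $P(M<z)$.

Adding the three contributions gives both bounds. ∎

*Proof of Corollaries 1 and 2.* In Corollary 1, $P(M<z)\to0$ for each fixed $z$. Apply Theorem 1 and then let $z\to\infty$.

In Corollary 2, the event $|S_B|\ge1/\bar\Phi(z)$ has probability tending to one. On it, every rejected hypothesis has $Z_i\ge z$ and $Q_{S_B}(p_i)\le|S_B|\,p_i\le\alpha|B|$. It is therefore also rejected by the window procedure with $w=|B|$ and cap $z$. Again apply Theorem 1 and let $z\to\infty$. ∎

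### A.6 Nonnegative correlation

For $u\in[0,1]^m$ put $\Psi(u)=P(\bar\Phi(X_i)\le u_i\text{ for some }i)$. The next lemma uses the disjoint outer regions of the faces of a polyhedron, as in Nazarov (2003).

**Lemma 5.** For every $\Sigma$ and $c\in(0,1]$, we have $\Psi(cu)\ge c\Psi(u)$.

*Proof.* By continuity we may assume that $\Sigma$ is nonsingular and $u\in(0,1)^m$. Put $e_i=X_i-\bar\Phi^{-1}(u_i)$. The vector $(X_j-\rho_{ij}X_i)_j$ is independent of $X_i$, so
$$u_i\,\partial_i\Psi(u)=u_i\,P(e_j\le0\text{ for all }j\ne i\mid e_i=0)=P\big(e_i>0,\ e_j\le\rho_{ij}e_i\text{ for all }j\ne i\big).$$
On the last event, $e_i$ is positive and strictly larger than every other $e_j$. These events are therefore disjoint, and $\sum_iu_i\partial_i\Psi(u)\le\Psi(u)$. It follows that $\Psi(cu)/c$ is nonincreasing in $c$. ∎

The theorem of Neeman (2014) states the following. Let $W_1,\dots,W_m$ be jointly normal vectors in $\mathbb R^k$, each standard normal, with $\operatorname{cov}(W_i,W_j)=\rho_{ij}I_k$ and all $\rho_{ij}\ge0$. Among Borel sets $A_i$ of given Gaussian measures, $P(W_i\in A_i\text{ for all }i)$ is maximized by parallel half-spaces.

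Apply this to $W_i=(X_i,Y_i)$ and the sets $A_i=\{(x,x'):x'<b_i(x)\}$. Taking complements gives
$$EF\ge\Psi(r_1,\dots,r_m),\qquad r_i=P\big(Y_i\ge b_i(X_i)\big). \tag{7}$$

*Proof of Theorem 3.* Denote the number $z$ in the statement by $z_0$. We may assume $z_0\ge4$, since otherwise the bounds are trivial. Use the constants (4) with $z=z_0-1$, and note that $\Delta(z,w)\le2\Delta(z_0,w)$. We may also assume $\delta\le w/8$ and $\alpha+7\delta/w<1$. The first of these implies $w\ge z^{-1/4}\ge2e^{-z}$.

Choose $y_1$ with $q(y_1)=\alpha+7\delta/w$, and put $t_1=\bar\Phi(y_1)$. The reduction to true hypotheses and the first and third ranges of $M$ are handled as in the proof of Theorem 1. It remains to show that if $y_1\ge z_0$, then with probability at least $1-10z^{-2}$,
$$Q_{S_B}(t_1/|B|)>\alpha\quad\text{for all windows with }|B|\ge w. \tag{8}$$

By (F4), $t_1\le e^{-z}\bar\Phi(z)\le(w/2)\bar\Phi(z)$. For $B'\in\mathcal G$ put
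$$t=\frac{t_1}{\min(1,|B'|+2\delta)},\qquad y=\bar\Phi^{-1}(t).$$
Then $t_1\le t\le t_1/w$, so $z\le y\le y_1$. Define $F$ by (5) for this window and this level. Let $u_i=P(p_i\le t_1)$, so that $\Psi(u)=q(y_1)$. We compare $r_i$ with $u_i$.

For $i\in\mathcal D$ we have $r_i=\bar\Phi(y+a_i)\ge\bar\Phi(y_1+a_i)=u_i$.

For $i\in\mathcal N$, the density of $p_i$ is $\exp(-a_i\bar\Phi^{-1}(p)-a_i^2/2)$, which is nondecreasing in $p$. The interval $(B')^-$ has length $|B'|-2\delta\ge w/2\ge t_1$. So the average of the density over $(B')^-$ is at least its average over $(0,t_1)$. Hence
$$r_i\ge t\,P\big(p_i\in(B')^-\big)\ge\frac{t}{t_1}\,(|B'|-2\delta)\,u_i\ge\frac{|B'|-2\delta}{|B'|+2\delta}\,u_i\ge\Big(1-\frac{4\delta}w\Big)u_i .$$

By (7) and Lemma 5, $EF\ge q(y_1)-4\delta/w$. By Lemma 4, with probability at least $1-10z^{-2}$,
$$Q_{S_{B'}}(t)\ge q(y_1)-6\delta/w>\alpha\quad\text{for all }B'\in\mathcal G,$$
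each with its own value of $t$. Given a window $B$ with $|B|\ge w$, choose $B'\in\mathcal G$ with $B'\subseteq B$ and $|B|\le|B'|+2\delta$. Then $t_1/|B|\ge t$, and (8) follows from the monotonicity of $Q$. ∎
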